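# Online Facility Location in $k$-wise Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online facility location when the arrival order is only *$k$-wise random*: any $k$ of the $n$ demand points appear in uniformly random relative order, but an oblivious adversary otherwise controls the distribution. For uniform facility costs and $3\le k\le n$, we show that the best randomized competitive ratio is
$$(1+o(1))\,\frac{\ln(\log_k n)}{\ln(2-1/\lceil k/2\rceil)}\qquad\text{as }\log_k n\to\infty .$$
Thus $k=3$ already gives $\Theta(\log\log n)$, while a constant ratio is possible exactly when $k=n^{\Omega(1)}$. The upper bound comes from Meyerson's algorithm with a rescaled opening probability, and the lower bound holds on the line. For nonuniform costs on known sites we obtain the same ratio up to a constant factor. In contrast, sorting the points by pairwise independent, uniformly distributed times in $[0,1]$ gives a constant ratio.

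## 1. Introduction

Suppose that clients join a network one at a time, and each must immediately be wired to a server. We pay for servers and for cable. Meyerson [14] showed that a simple randomized rule pays within a constant factor of the optimum if the clients come in random order. This assumption prescribes the probabilities of $n!$ orders. We might be willing to believe that any three clients, or any hundred, are equally likely to come in each possible order, without believing this of the whole population.

The same issue arises if we choose the order ourselves. To cluster a large data set, we might process its records in order of a simple hash value. We would like to know which property of a random shuffle we need to preserve.

Both examples are instances of *online facility location*. Demand points in a metric space arrive one by one. We may open facilities at any time, and each point must be permanently assigned to an open facility when it arrives. We pay the facility costs plus the assignment distances. For adversarial order, Fotakis [5] proved that the best competitive ratio is $\Theta(\log n/\log\log n)$. For random order and uniform costs, Meyerson's ratio of 8 was improved to 3 by Kaplan, Naori, and Raz [11] and, for known $n$, to 2.42 by Huang and Jiang [9]. For nonuniform costs and known $n$, Peng and Tang [15] improved Meyerson's 33 to 4.27.

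Meyerson's proof uses the order in a single step, to argue that the far points of a cluster do not run ahead of its near points. We ask how much randomness this step needs. Call a random order **$k$-wise random** if every set of at most $k$ demand points appears in uniformly random relative order. The adversary chooses at most $n$ demand points, which may share locations, and a $k$-wise random order independent of our coins. Let $R_k(n)$ be the best achievable ratio of expected cost to optimum cost when facility costs are uniform. A fixed order, reversed with probability $1/2$, is 2-wise random [12], so $R_2(n)=\Theta(\log n/\log\log n)$ by [5].

For $3\le k\le n$, define
$$\beta_k=2-\frac1{\lceil k/2\rceil},\qquad H=\frac{\ln(\log_k n)}{\ln\beta_k}.$$
In sections 2 and 4 we prove that for every $\xi>0$ there is a constant $C_\xi$, independent of $k$ and $n$, such that
$$(1-\xi)H-C_\xi\;\le\;R_k(n)\;\le\;(1+\xi)H+C_\xi .$$
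Passing from pairs to triples therefore improves the ratio exponentially, to about $2.47\ln\ln n$. Larger constant values of $k$ change only the coefficient, which drops at each odd $k$ and tends to $1/\ln 2$. Even $k=n^{o(1)}$ does not allow a constant ratio. The algorithm knows neither $k$ nor $n$.

In section 3 we obtain $O(1+H)$ for nonuniform costs, although we do not determine the leading constant in that case. In section 5 we show that pairwise independent uniform arrival *times* give a constant ratio in both cases. For this problem, independence of pairs of times is worth more than perfect randomness of the order of every $n^{o(1)}$ points.

The closest previous work is of two kinds. Kesselheim, Kleinberg, and Niazadeh [12] studied our condition under the name $(k,0)$-uniform-induced-ordering property; it is also called rankwise independence [10]. They showed that $k=3$ gives constant success probability in the secretary problem, and used polynomial approximation to relate the condition to independence of coarsely measured arrival times. Facility location is sensitive to much finer time scales. For facility location itself, Lang [13] analyzed an adversary who may buffer points of a random stream, Kaplan et al. [11] let a fraction of each cluster be ordered adversarially, and Grandoni, Leonardi, and Russo [6] considered randomly ordered batches. Those models prescribe how the order is generated from a true shuffle, and their bounds do not apply here. We know of no earlier bound for fixed $k\ge3$ beyond those inherited from adversarial and fully random order.

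## 2. Uniform Facility Costs

Every facility costs $f$. Fix $q\ge1$ and put $\phi=f/q$. When point $p$ arrives, let $\delta_p$ be the smaller of $\phi$ and its distance to the open facilities. We open a facility at $p$ with probability $\delta_p/\phi$, and then assign $p$ to the nearest open facility. Given the past, the expected cost of this step is at most $(q+1)\delta_p$. For $q=1$ this is Meyerson's algorithm. The parameter $q$ is from [11], where it is taken below one; we will want it large.

Fix a cluster of the optimum solution, with center $c^*$ and $N$ points. Let $d_p$ be the distance from $p$ to $c^*$, and put $A=\sum_p d_p$ and $W=\phi+A$. Let $x_p$ be the smaller of $\phi$ and the distance from $c^*$ to the open facilities just before $p$ arrives. Since $|\delta_p-x_p|\le d_p$, our task is to bound $E[\sum_p x_p]$ over the cluster.

Here is the idea. While $x_p$ exceeds $W/m$, all but the $m$ farthest points of the cluster are "good": a facility at any of them would bring $x_p$ down to $W/m$. We will show that the $m$ "bad" points can lead the good ones by only about $m^{1/\beta_k}$ arrivals. This lead is cheap once $x_p$ is well below $W/m^{1/\beta_k}$. So for the price of about one facility we can raise the scale $m$ to the power $\beta_k$, and $H$ such steps take us from $k$ to $n$.

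The division into good and bad points and the following waiting time argument are from [14]. In a sequence of trials, add up the conditional success probabilities through the first success. The expected sum equals the probability of a success, so it is at most one. We apply this to a quantity like the center excess of [9].

**Lemma 2.1** *For every fixed arrival order:*

*(a) the values $x_p$ lie in $[0,\phi]$ and never increase along the order;*

*(b) for every $r\ge0$, we have $E\big[\sum_{g:\,d_g\le r}(x_g-r)^+\big]\le\phi$.*

**Proof:** Part (a) holds because facilities never close. For (b), each term is at most $\delta_g$, which is $\phi$ times the conditional probability that $g$ opens a facility. Once a point with $d_g\le r$ opens one, all later terms vanish. ■

The rest of the analysis uses nothing about the algorithm beyond (a) and (b). For $0\le a\le b$ define
$$X(a,b)=\int_a^b|\{p:x_p>z\}|\,dz ,$$
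so that $\sum_px_p=X(0,W)$. For disjoint sets of points $B$ and $T$, let $D_\lambda(B,T)$ be the maximum of $|\pi\cap B|-\lambda|\pi\cap T|$ over all prefixes $\pi$ of the order, including the empty prefix. Lang [13] also compares prefix counts of good and bad points.

**Lemma 2.2** *Fix an order, and partition the cluster into $B$ and $G$ so that $d_g\le a$ for all $g\in G$. For $b\ge a$ and $\lambda\ge0$,*
$$E[X(a,b)]\le(1+\lambda)\phi+b\,D_\lambda(B,G).$$

**Proof:** By (a), the set $\pi_z=\{p:x_p>z\}$ is a prefix of the cluster's order. Hence $|\pi_z|\le(1+\lambda)|\pi_z\cap G|+D_\lambda(B,G)$. Integrate over $[a,b]$, and apply (b) to $\int_a^\infty|\pi_z\cap G|\,dz=\sum_{g\in G}(x_g-a)^+$. ■

The next lemma is our only use of $k$-wise randomness. We need Hoeffding's comparison theorem [8, Theorem 4]: a continuous convex function of a sum sampled without replacement has no larger expectation than under sampling with replacement. In particular, his tail bound $e^{-2u^2/(tw^2)}$, for exceeding the mean by $u$ with $t$ samples from a range of width $w$, holds without replacement.

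**Lemma 2.3** *Let $B$ and $T$ be disjoint sets of $m$ points each, in a $k$-wise random order with $k\ge3$.*

*(i) If $\kappa$ is odd and $3\le\kappa\le k$, then $E[D_1(B,T)]\le C_\kappa m^{1/\beta_\kappa}$.*

*(ii) If $m\le k$, then $E[D_2(B,T)]$ is at most an absolute constant.*

**Proof:** (i) For $p\in B\cup T$, let $Z_p$ be the number of points of $B$ before $p$ minus the number of points of $T$ before $p$. Let $Z=\sum_pZ_p^{\kappa-1}$. (For $\kappa=3$ this is the two-sample Cramér–von Mises statistic, up to scaling.) Expanding the powers writes $Z$ as a sum of terms, each depending on the relative order of at most $\kappa$ points. So $E[Z]$ is the same as in a fully random order, where comparison with independent signs gives $E[Z]=O_\kappa(m\cdot m^{(\kappa-1)/2})$.

Put $D=D_1(B,T)$. The signed prefix count moves in unit steps and starts and ends at zero, so each of $1,\dots,D$ occurs among the $Z_p$. Since $\kappa-1$ is even, $Z\ge D^\kappa/\kappa$. Jensen's inequality gives $E[D]=O_\kappa(m^{(\kappa+1)/(2\kappa)})$, and $(\kappa+1)/(2\kappa)=1/\beta_\kappa$.

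(ii) If $2m\le k$, the order on $B\cup T$ is fully random. Count $+1$ for each point of $B$ and $-2$ for each point of $T$. The sum of the first $t$ counts is at most $t$, and it is positive with probability at most $e^{-t/18}$. Hence $E[D_2]\le\sum_t te^{-t/18}$. For $m\le k$, split $B$ and $T$ into three pairs of equal-sized parts, each part of size at most $\lfloor k/2\rfloor$, and add the three bounds. ■

**Lemma 2.4** *For every $\xi>0$ there is a constant $C_\xi$ with the following property. If (a) and (b) hold and the order is $k$-wise random, where $3\le k\le n$, then $E[\sum_px_p]\le(1+\xi)H\phi+C_\xi W$.*

**Proof:** Let $L\ge3$ be an integer, let $\kappa$ be the largest odd number not exceeding $\min(k,L)$, and put $\beta=\beta_\kappa^{1-1/L}$. Then $1<\beta<\beta_\kappa$. If $k\le L$ we have $\beta_\kappa=\beta_k$, and otherwise both are within $2/L$ of 2. So we can choose $L$, depending only on $\xi$, such that $(1+1/L)\ln\beta_k\le(1+\xi)\ln\beta$ for all $k$. Constants below depend only on $L$.

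If $N\le L$, the sum is at most $L\phi$. Otherwise let $M=\lfloor N/(L+1)\rfloor\ge1$ and $h=\lceil\ln(\log_kn)/\ln\beta\rceil$. For $0\le i\le h$ put
$$m_i=\min\big(M,\lceil k^{\beta^i}\rceil\big),\qquad r_i=W/m_i .$$
Note that $m_h=M$. Let $B_i$ consist of $m_i$ points with the largest $d_p$, and let $G_i$ be the rest of the cluster. Then $|G_i|\ge Lm_i$, and $d_g\le A/m_i\le r_i$ on $G_i$. We cut $[0,W]$ at the values $r_i$.

For the top interval, $m_0\le k$. Lemma 2.2 with $\lambda=2$ and lemma 2.3(ii) give $E[X(r_0,W)]=O(W)$. For the bottom interval, $X(0,r_h)\le NW/M=O(W)$.

Now consider $1\le i\le h$ with $m_i>m_{i-1}$; the other intervals have length zero. Here $m_{i-1}\ge k^{\beta^{i-1}}$ and $m_i\le2k^{\beta^i}$. Choose disjoint sets $T_1,\dots,T_L\subseteq G_i$ of size $m_i$. Then $D_{1/L}(B_i,G_i)\le\frac1L\sum_jD_1(B_i,T_j)$, so lemmas 2.2 and 2.3(i) give
$$E[X(r_i,r_{i-1})]\le\Big(1+\frac1L\Big)\phi+O(W)\cdot k^{-\beta^{i-1}(1-\beta/\beta_\kappa)} .$$
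The last terms sum to $O(W)$ over all $i$. Finally, $(1+1/L)h\le(1+\xi)H+2$. ■

**Theorem 2.1** *Let $q\ge1$, $\xi>0$ and $3\le k\le n$. For uniform costs and $k$-wise random order, the algorithm has competitive ratio at most $(1+1/q)(1+\xi)H+C_{q,\xi}$.*

**Proof:** The expected cost of a cluster is at most $(q+1)(A+E[\sum_px_p])$. By lemma 2.4 this is at most $(1+1/q)(1+\xi)Hf+C_{q,\xi}(f+A)$. The optimum pays $f+A$ for the cluster. Sum over clusters. ■

A large $q$ gives the upper bound stated in the introduction. Meyerson's unmodified algorithm has ratio at most $(2+o(1))H$ as $H\to\infty$.

## 3. Nonuniform Facility Costs

We are now given in advance a finite set of sites $v$ with costs $f_v>0$. We use Meyerson's rule [14] of one trial for each scale of cost, with distances capped by the cost of immediate service.

If $F$ is the set of open facilities and $y$ is a location, let
$$\delta(y)=\min\Big(dist(y,F),\ \min_v\,\big(f_v+dist(y,v)\big)\Big).$$
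For each integer $j$, let $e_j(y)$ be the distance from $y$ to the nearest site of cost at most $2^j$, or $\infty$ if there is none. Put $\delta_j(y)=\min(\delta(y),e_j(y))$.

When $p$ arrives we compute these values and serve $p$ at cost $\delta(p)$, opening a site if necessary. Then, independently for each $j$, we open the site of cost at most $2^j$ nearest to $p$ with probability $(\delta_{j-1}(p)-\delta_j(p))/2^j$. This is at most one because $\delta(p)\le2^j+e_j(p)$, and it is nonzero for only finitely many $j$. The differences telescope, so the expected cost of the whole step is at most $2\delta(p)$.

Fix an optimum cluster whose center $c^*$ costs $f^*$, and let $x_p$ be the value of $\delta(c^*)$ just before $p$ arrives. The function $\delta$ is 1-Lipschitz, so $|x_p-\delta(p)|\le dist(p,c^*)$.

**Lemma 3.1** *For every fixed order, properties (a) and (b) hold with $\phi=4f^*$ and $d_p=6\,dist(p,c^*)$.*

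**Proof:** The value $\delta(c^*)$ is at most $f^*$ and never increases, which gives (a).

For (b), let $T$ be the set of cluster points within distance $r$ of $c^*$. We must show that $E[\sum_{g\in T}(x_g-6r)^+]\le4f^*$. Let $j^*=\lceil\log_2f^*\rceil$. Call $j\le j^*$ *finished* once the trial for $j$ has succeeded at some point of $T$.

Suppose $j$ is finished when $g\in T$ arrives. Some earlier $g'\in T$ opened a site within $e_j(g')\le e_j(g)+2r$ of itself. So $\delta(g)\le e_j(g)+4r$, which implies $\delta(g)-\delta_j(g)\le4r$. Take the largest finished $j$; if there is none, take $j$ so small that $\delta_j=\delta$. Since $\delta_{j^*}(g)\le r$ and $x_g\le\delta(g)+r$, telescoping from $j$ to $j^*$ gives
$$(x_g-6r)^+\le\sum_{l\le j^*\text{ unfinished}}\big(\delta_{l-1}(g)-\delta_l(g)\big).$$
By the waiting time argument, the expected total contribution of index $l$ over $g\in T$ is at most $2^l$. These bounds sum to $2^{j^*+1}\le4f^*$. ■

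**Theorem 3.1** *Let $3\le k\le n$. For nonuniform costs on known sites and $k$-wise random order, the algorithm is $O(1+H)$-competitive.*

**Proof:** A cluster costs at most $2\sum_p dist(p,c^*)+2E[\sum_px_p]$ in expectation. Apply lemmas 3.1 and 2.4, and sum over clusters. ■

## 4. Adversarial $k$-wise Random Orders

We now prove the matching lower bound. The metric is the real line, every facility costs one, and the algorithm may open facilities anywhere. Only finitely many demand locations will be possible, and the offline solution opens one of them, so the bound also applies to the model of section 3.

The demands form sets $S_1,\dots,S_h$ of sizes $s_1\le\dots\le s_h$, where $h\ge2$, and we put $s_0=1$. Call an order *staged* if it begins with $h$ consecutive blocks, where block $i$ consists only of points of $S_i$ and has at least $2h^6s_{i-1}$ of them. As in Fotakis's lower bound [5], successive groups will close in on a hidden location. Our blocks, however, will be only a tiny part of each group, and this will let us conceal them in a $k$-wise random order.

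**Lemma 4.1** *Suppose a random order of $S_1\cup\dots\cup S_h$ is staged with probability at least $\rho$. For every online algorithm, the points can be placed on the line so that its ratio under this order is at least $\rho(h-2)$.*

**Proof:** Let $\ell_i=1/(h^6s_{i-1})$, and choose $z_1,\dots,z_h$ independently and uniformly from $\{1,\dots,h^3\}$. Place all of $S_i$ at $v_i=\sum_{j\le i}z_j\ell_j$. A single facility at $v_h$ gives total cost at most $1+\sum_{i<h}s_ih^4\ell_{i+1}\le1+1/h$.

Fix a staged order and the algorithm's coins. Call block $i$ *lucky* if, just before it starts, fewer than $h$ facilities are open and one of them is at distance less than $\ell_i/2$ from $v_i$. These facilities depend only on $z_1,\dots,z_{i-1}$, and each is this close for at most one value of $z_i$. So a block is lucky with probability at most $h^{-2}$.

With probability at least $1-1/h$, no block is lucky. Then either $h$ facilities are opened, or in every block the algorithm opens a facility or pays at least $2h^6s_{i-1}\ell_i/2=1$ for service. Its overall expected cost is therefore at least $\rho(h-1)$. This remains true for some fixed $z_1,\dots,z_h$, and $(h-1)/(1+1/h)\ge h-2$. ■

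We obtain $k$-wise random orders by linear programming duality, as is customary for $k$-wise independent bits [1, 2]. A function $P$ on orders has *degree $k$* if it is a sum of functions that each depend on the relative order of at most $k$ points. We write $E[P]$ for its mean under a fully random order and $E_\nu[P]$ for its mean under a distribution $\nu$.

**Lemma 4.2** *Suppose $E_\nu[P]\le\gamma E[P]$ for every nonnegative $P$ of degree $k$. Then some $k$-wise random distribution $\mu$ satisfies $\mu(\sigma)\ge\nu(\sigma)/\gamma$ for every order $\sigma$.*

**Proof:** On the vector space of functions of degree $k$, the linear functional $\gamma E[P]-E_\nu[P]$ is nonnegative whenever all the values $P(\sigma)$ are. By Farkas's lemma it equals $\sum_\sigma w(\sigma)P(\sigma)$ for some $w\ge0$. The measure $\mu=(\nu+w)/\gamma$ agrees with the fully random order on every function of degree $k$, including the constants. ■

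It remains to find usually staged distributions $\nu$ for which $\gamma$ is close to one. We give two constructions. The first hides about $\sqrt s$ out of $s$ points, and is sharp for large $k$. It uses Markov's inequality for polynomials [3]: if $g$ has degree at most $k$, then $\max|g'|\le(2k^2/\ell)\max|g|$ on any interval of length $\ell$.

**Lemma 4.3** *Let $k\ge3$ and $0<\eta\le1$, and let $S$ be a set of $s$ points. Given an order $\sigma$, select each point of $S$ independently with probability $\epsilon=\eta^2/(k^4\sqrt s)$, and move the selected points to the front in random order. Let $P'(\sigma)$ be the expected value of $P$ on the result. If $P$ is nonnegative of degree $k$, then so is $P'$, and $E[P']\le e^{9\eta}E[P]$.*

**Proof:** The distribution of the new relative order of any $k$ points depends only on their old relative order. This gives the first claim. For the second, assume $E[P]>0$, since otherwise $P=0$.

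Sort the points by independent times, drawn uniformly from $[0,\tau]$ for selected points and from $[0,1]$ for the others. Let $\psi(\tau)$ be the expectation of $P$. Given which points fall in $[0,\tau]$, the distribution of the order does not depend on $\tau$. Applying this to $k$ points at a time shows that $\psi$ is a polynomial of degree at most $k$. Letting $\tau\to0$ gives $\psi(0)=E[P']$.

Put $\tau_0=\eta/k^2\le1/9$ and fix $\tau\in[\tau_0,1/2]$. Let $g(u)$ be the expectation of $P$ when each point of $S$ independently has a uniform time in $[0,\tau]$ with probability $u$, and a uniform time in $[\tau,1]$ otherwise. Points outside $S$ remain uniform in $[0,1]$. Then $g$ is a polynomial of degree at most $k$, and
$$g(\tau)=E[P],\qquad g\big(\tau+\epsilon(1-\tau)\big)=\psi(\tau).$$

Since $P\ge0$, we can also write $g(u)=\sum_jc_ju^j(1-u)^{s-j}$ with all $c_j\ge0$. On $[\tau_0,3/4]$, each nonzero term becomes log-convex when multiplied by $\exp(su^2/(2\tau_0^2))$. Sums of log-convex functions are log-convex, so $(\ln g)''\ge-s/\tau_0^2$ on this interval.

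Let $\ell=\tau_0/\sqrt s$ and $u\in[\tau_0,5/8]$. At a point where $g$ is largest on $[u,u+\ell]$, Markov's inequality gives $(\ln g)'\le2k^2/\ell$. Consequently
$$(\ln g)'(u)\le\frac{2k^2}{\ell}+\frac{s\ell}{\tau_0^2}\le\frac{3k^4\sqrt s}{\eta}.$$
Integrating from $\tau$ over a length of at most $\epsilon\le1/81$ gives $\psi(\tau)\le e^{3\eta}E[P]$.

Thus $0\le\psi\le e^{3\eta}E[P]$ throughout $[\tau_0,1/2]$, an interval of length more than $1/3$. Repeated use of Markov's inequality gives $|\psi^{(j)}(\tau_0)|\le(6k^2)^je^{3\eta}E[P]$. Taylor expansion at $\tau_0$ now yields $\psi(0)\le e^{6k^2\tau_0}e^{3\eta}E[P]=e^{9\eta}E[P]$. ■

**Lemma 4.4** *For $3\le k\le n$, every algorithm has ratio at least $(1-o(1))\log_2(\log_kn)$ on the line in $k$-wise random order. The $o(1)$ tends to zero as $\log_kn\to\infty$, uniformly in $k$.*

**Proof:** Let $M=4h^{10}k^4$ and $s_i=(Ms_{i-1})^2$. Start from a fully random order, and apply the operation of lemma 4.3 with $\eta=h^{-2}$ to $S_h$, then to $S_{h-1}$, and so on down to $S_1$. Call the resulting distribution $\nu$. Applying the lemma $h$ times shows that lemma 4.2 holds with $\gamma=e^{9/h}$.

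The number of selected points of $S_i$ is binomial with mean $\sqrt{s_i}/(hk)^4=4h^6s_{i-1}$. By Chebyshev's inequality it is below half its mean with probability at most $h^{-6}$. Hence some $k$-wise random order is staged with probability at least $e^{-9/h}(1-h^{-5})$, and lemma 4.1 gives a ratio of $h-O(1)$.

The number of points is at most $hs_h\le M^{2^{h+1}}$. This is at most $n$ when $2^{h+1}(6+10\ln h)\le\log_kn$, which permits $h=(1-o(1))\log_2(\log_kn)$. ■

For fixed $k$ we can hide more. Instead of selecting points from the whole order, we select only points that were early anyway, so that each set is disturbed in a short time window. The windows are nested, and each set's disturbance avoids the smaller windows.

**Lemma 4.5** *Let $k\ge4$ be even, let $1-1/\beta_k<\alpha<1/2$, and put $\zeta=\alpha-(k-2)(1/2-\alpha)$, which is positive. Let $\epsilon_i=s_i^{-\alpha}$, and assume $s_1\ge k$, $\epsilon_1\le1/4$, and $\epsilon_{i+1}\le\epsilon_i/2$.*

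*Give each point an independent uniform time $t_p\in[0,1]$. If $p\in S_i$ and $t_p\in[\epsilon_i,2\epsilon_i]$, independently replace $t_p$ by $-t_p$ with probability $1/h$. Let $\nu$ be the distribution of the order by time. Then every nonnegative $P$ of degree $k$ satisfies*
$$E_\nu[P]\le\big(1+1/h+C_kh^{3k}s_1^{-\zeta}\big)E[P].$$

**Proof:** Throughout, $C$ denotes constants depending only on $k$. Write $P=\sum_{|K|=k}P^K$, where $P^K$ depends on the relative order of $K$. Both distributions are invariant under permutations within the sets $S_i$. By averaging over these permutations, we may assume that $P$ is invariant under them, and that $P^K$ is symmetric in the points of each $K\cap S_i$. We regard these functions as functions of distinct real times. Norms refer to independent uniform times in $[0,1]$.

*Decomposing $P$.* Let $E_p$ integrate $t_p$ over $[0,1]$. Hoeffding's decomposition [7] is $P=\sum_JP_J$, where
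$$P_J=\prod_{p\in J}(I-E_p)\prod_{p\notin J}E_p\;P .$$
The function $P_J$ depends only on the times in $J$, and it vanishes if $|J|>k$. Also $E_pP_J=0$ for $p\in J$, so the $P_J$ are orthogonal.

Given some of the times, the probability that other uniform times fall into specified gaps in a specified order is a constant times a product of gap lengths. Hence, for each fixed ordering of its arguments, $P_J$ is a polynomial of degree at most $k$ in the clipped times $\min(1,\max(0,t_p))$. By equivalence of norms in finite dimension, all coefficients of these polynomials are at most $C\|P_J\|_2$ in absolute value.

The *type* of $J$ is the vector $m$ with $m_i=|J\cap S_i|$. There are at most $(h+1)^k$ types with $|J|\le k$. The number $N_m$ of sets of type $m$ lies between $k^{-k}\prod_i s_i^{m_i}$ and $\prod_i s_i^{m_i}$. Let $V_m$ be the sum of the $P_J$ of type $m$. By symmetry, any $J$ of this type satisfies
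$$N_m\|P_J\|_2^2=\|V_m\|_2^2\le\|P\|_2^2. \tag{1}$$

*Comparing norms.* We use a fourth moment argument in the style of Bonami [4]. A term $E[P_{J_1}P_{J_2}P_{J_3}P_{J_4}]$ of $E[V_m^4]$ vanishes if some point belongs to exactly one of the four sets. Otherwise their union has at most $2m_i$ points of each $S_i$. There are at most $CN_m^2$ such terms, each at most $C\|P_J\|_2^4$. So $\|V_m\|_4\le C\|V_m\|_2$, and summing over types gives $\|P\|_4\le Ch^k\|P\|_2$. Hölder's inequality gives $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$. Since $P\ge0$, we conclude that
$$\|P\|_2\le Ch^{2k}E[P]. \tag{2}$$

*Expanding $\nu$.* Let $\Delta_i$ be the signed measure with density $1$ on $[-2\epsilon_i,-\epsilon_i]$ and density $-1$ on $[\epsilon_i,2\epsilon_i]$. Under $\nu$, the law of a time in $S_i$ is the uniform measure plus $\Delta_i/h$. Let $\Delta_J$ be the product, over the points of $J$, of the corresponding measures $\Delta_i$. Each factor has total mass zero, so $\Delta_J$ annihilates any function that ignores some time in $J$. Expanding the product law of the times therefore gives
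$$E_\nu[P]=\sum_Jh^{-|J|}a_J,\qquad a_J=\int\Big(\prod_{p\notin J}E_p\,P\Big)d\Delta_J=\int P_J\,d\Delta_J . \tag{3}$$
Here $a_\emptyset=E[P]$.

Define $a'_J$ in the same way, but with every $\Delta_i$ translated by $1/2$. The translated measures are supported in $[0,1]$. Adding them to the uniform measure, or subtracting them from it, gives probability measures. Since $P\ge0$,
$$\sum_Ja'_J\ge0\qquad\text{and}\qquad\sum_J(-1)^{|J|}a'_J\ge0. \tag{4}$$

For nonempty $J$, let $i$ be the largest index such that $J'=J\cap S_i$ is nonempty. Call $[-2\epsilon_i,2\epsilon_i]$ the *window*. Under $\Delta_J$, apart from a null set, the times of $J'$ lie in the window and those of $J\setminus J'$ lie outside it.

*Terms with $1\le|J|\le k-2$.* Fix the times of $J\setminus J'$. By symmetry, sorting the times of $J'$ does not change $P_J$, and after sorting a single polynomial describes it. So $P_J$ varies by at most $C\epsilon_i\|P_J\|_2$ as these times range over the window. Since $\Delta_{J'}$ has mass zero and each $\Delta_j$ has total variation $2\epsilon_j$,
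$$|a_J|\le C\epsilon_i\|P_J\|_2\prod_j\epsilon_j^{m_j},$$
where $m$ is the type of $J$. By (1), the sum of $|a_J|$ over this type is at most
$$C\|P\|_2\,\epsilon_i\prod_j(\epsilon_j\sqrt{s_j})^{m_j}\le C\|P\|_2\,s_i^{-\alpha+(k-2)(1/2-\alpha)}\le C\|P\|_2\,s_1^{-\zeta}.$$
The same argument applies to $a'_J$, using the translated window. Summing over types and applying (2), we get
$$\sum_{1\le|J|\le k-2}\big(|a_J|+|a'_J|\big)\le\theta E[P],\qquad\theta=Ch^{3k}s_1^{-\zeta}. \tag{5}$$

*Terms with $|J|=k$.* In the first integral in (3), only the summands $P^K$ with $K\supseteq J$ contribute, so here $K=J$. With the other times fixed, $P^J$ is constant as the times of $J'$ range over the window, because it depends only on order and is symmetric in $J'$. Hence $a_J=0$, and likewise $a'_J=0$.

*Terms with $|J|=k-1$.* Now $K=J\cup\{u\}$ for some point $u$. Let $w_u(\tau)=\int P^K\,d\Delta_J$, with $t_u=\tau$. If $\tau$ is outside the window, the preceding argument gives $w_u(\tau)=0$.

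Suppose $\tau$ is inside the window. After integrating out $J\setminus J'$, the integrand is a function only of the number $r$ of times in $J'$ below $\tau$, and this function does not depend on $\tau$. Put $Y(\tau)=\Delta_i((-\infty,\tau))$. The set of times with a given $r$ has $\Delta_{J'}$-measure
$$\binom{|J'|}{r}Y(\tau)^r\big(-Y(\tau)\big)^{|J'|-r}.$$
So $w_u$ is a constant multiple of $Y^{|J'|}$. The function $Y$ is even and supported in $[-1/2,1/2]$. Since translating all times does not change $P^K$,
$$a'_J=\sum_u\int_{-1/2}^{1/2}w_u(\tau)\,d\tau=2\sum_u\int_0^1w_u(\tau)\,d\tau=2a_J .$$

Because $k-1$ is odd, (4) and (5) imply $\big|\sum_{|J|=k-1}a'_J\big|\le(1+\theta)E[P]$. Substituting in (3),
$$E_\nu[P]\le\Big(1+\theta+\frac{1+\theta}{2h^{k-1}}\Big)E[P]\le(1+1/h+2\theta)E[P].\qquad■$$

The two constructions together cover every $k$.

**Theorem 4.1** *For every $\xi>0$ there is a constant $C_\xi$ such that, for all $3\le k\le n$, every randomized online algorithm has competitive ratio at least $(1-\xi)H-C_\xi$ in $k$-wise random order. This holds on the line with uniform costs.*

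**Proof:** Assume $\xi<1$, and choose $k_0$ with $\ln\beta_{k_0}\ge(1-\xi/2)\ln2$. For $k\ge k_0$ we have $\log_2(\log_kn)\ge(1-\xi/2)H$, so lemma 4.4 suffices.

Only finitely many values of $k$ remain, so we may treat $k$ as fixed. We may also assume that it is even: for odd $k$ we have $\beta_k=\beta_{k+1}$, and every $(k+1)$-wise random order is $k$-wise random.

Choose $\beta\in(\beta_k,2)$ with $\ln\beta_k\ge(1-\xi/2)\ln\beta$, and choose $\alpha$ with $1/\beta<1-\alpha<1/\beta_k$. Put $s_i=\lceil h^{L\beta^i}\rceil$ for $1\le i\le h$, where $L$ is a large constant. Then the hypotheses of lemma 4.5 hold, and its factor is $1+O(1/h)$.

Under $\nu$ the points with negative times come first, those of $S_1$ before those of $S_2$, and so on. Their number in $S_i$ is binomial with mean $s_i^{1-\alpha}/h$. Since $\beta(1-\alpha)>1$, this mean is at least $4h^6s_{i-1}$ when $L$ is large enough. By Chebyshev's inequality, the order is staged with probability at least $1-h^{-5}$.

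Lemma 4.2 now gives a $k$-wise random order that is staged with probability $1-O(1/h)$, and lemma 4.1 gives a ratio of $h-O(1)$. There are at most $2h^{1+L\beta^h}$ points, so we can take
$$h=(1-o(1))\frac{\ln\ln n}{\ln\beta}\ge(1-\xi/2-o(1))H.\qquad■$$

## 5. Pairwise Independent Arrival Times

A natural way to produce a $k$-wise random order is to sort by $k$-wise independent uniform times. We show that such orders are much better than the worst case of section 4, even for $k=2$.

Suppose the arrival times are pairwise independent and each is uniform on $\{1,\dots,Q\}$, where $Q\ge n$. Ties may be broken arbitrarily, provided the order is independent of the algorithm's coins. Rounding shows that this includes pairwise independent uniform times in $[0,1]$. The advantage of times is that we can apply Chebyshev's inequality to a short initial interval. The bad points are then unlikely to keep a large lead for more than a few scales.

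**Lemma 5.1** *If (a) and (b) hold and the order arises in this way, then $E[\sum_px_p]\le76W$.*

**Proof:** The case $N=1$ follows from (a). Otherwise let $m=\lfloor N/2\rfloor$, let $B$ consist of $m$ points with the largest $d_p$, and let $G$ be the rest of the cluster. Choose $T\subseteq G$ of size $m$. For $i\ge0$ put $\tau_i=\min(Q,2^i\lceil Q/m\rceil)$ and $\mu_i=m\tau_i/Q$. Then $\mu_0\le2$ and $\mu_{i+1}\le2\mu_i$. Also $\mu_i\ge2^i$ unless $\tau_i=Q$.

Call $i$ *unbalanced* if, by time $\tau_i$, more than $2\mu_i$ points of $B$ or fewer than $\mu_i/2$ points of $T$ have arrived. Both counts have mean $\mu_i$ and variance at most $\mu_i$. So $i$ is unbalanced with probability at most $5\cdot2^{-i}$, and never when $\tau_i=Q$. Let $I$ be one more than the largest unbalanced index, or zero if there is none. Then $E[I]\le\sum_i5(i+1)2^{-i}=20$.

A prefix ending by time $\tau_I$ has at most $2\mu_I\le2^{I+2}$ points of $B$. A prefix ending in $(\tau_i,\tau_{i+1}]$, where $i\ge I$, has at most $4\mu_i$ points of $B$ and at least $\mu_i/2$ points of $G$. Hence $D_8(B,G)\le2^{I+2}$.

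Fix the times and the order. For each $0\le j<I$, at most $2^{j+1}$ points have $d_p>W/2^{j+1}$. Lemma 2.2 with $\lambda=0$ therefore gives $E[X(W/2^{j+1},W/2^j)]\le3W$. If $m\ge2^I$, the same lemma with $\lambda=8$ gives $E[X(W/m,W/2^I)]\le9\phi+4W\le13W$. Finally $X(0,W/m)\le3W$. These intervals cover $[0,W]$, so the conditional expectation of $\sum_px_p$ is at most $(3I+16)W$. Average over the times. ■

**Theorem 5.1** *If the arrival times are pairwise independent and uniform, on $[0,1]$ or on $\{1,\dots,Q\}$ with $Q\ge n$, then the algorithms of section 2 (for fixed $q$) and section 3 are $O(1)$-competitive.*

**Proof:** Use lemma 5.1 in place of lemma 2.4 in the proofs of theorems 2.1 and 3.1. ■

For example, number the points, take a prime $Q\in[n,2n]$, and sort by $(ap+b)\bmod Q$ for independent uniform residues $a$ and $b$. This order is described by $2\log_2n+O(1)$ bits, and it gives a constant ratio just as a full shuffle does.
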